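# Condition number thresholds for the coordinatewise conditional moment algorithm with small mass

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional moment algorithm of Wang et al. is analysed on balls but is meant to be run one coordinate at a time. We determine how far convergence survives this change. The mass is small and constant, the objective function on $\mathbb R^n$ is $m$-strongly concave with $M$-Lipschitz gradient, and runs start in a fixed positive superlevel set. For every $n\ge3$, all runs converge to one point if $M/m<(\sqrt n+\sqrt2)/(\sqrt n-\sqrt2)$, and this constant cannot be increased. Convergence to a limit that may depend on the start persists up to a second threshold, $1+4/\sqrt n+O(1/n)$. Beyond it, we construct a single function on which, for every sufficiently small mass, almost every run oscillates forever at the scale of the integration window. The first constant is also the exact threshold for monotonicity of the central-difference gradient.

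## 1. Introduction

Many methods for the problem

$$\max_{x\in\mathbb R^n}G(x)$$

replace the derivatives of $G$ by local averages. The conditional moment algorithm of Wang et al. [1] treats $G^+=\max(G,0)$ as a density and repeatedly moves to the centre of gravity of the surrounding ball of mass $\alpha$. For small constant $\alpha$, and under the assumption $-MI\preceq\nabla^2G\preceq-mI$, Theorem 3.5 of [1] gives a linear rate until the gradient becomes small. It places no restriction on the condition number $\kappa=M/m$.

Integration over balls is expensive. Section 2.3 of [1] therefore proposes to update one coordinate at a time, as the Gibbs sampler does. The theory in [1] does not treat this version.

Related results suggest that the change should be harmless. The ball iteration is a form of mean shift [2,3], for which convergence theorems are available [4,5]. Cyclic coordinate gradient methods converge linearly for every condition number [6]. A first moment along a line is, after normalization, the generalized derivative of Lanczos [7], which is an average of central differences. Error bounds for such approximations (see [8]) bring the iterates near the maximizer, but do not say whether they settle there. The classical test for that is diagonal dominance [9]. With

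$$\varepsilon=\frac{M-m}{M+m},$$

it gives the sufficient condition $\varepsilon<1/\sqrt n$.

In this paper we show that a restriction of this order is necessary, and we find the constants. The following statements concern a sufficiently small constant mass, $m$-strongly concave functions with $M$-Lipschitz gradient, and starting points in a fixed positive superlevel set.

| Property | Holds for every such function if | Fails for some such function if |
|---|---|---|
| All runs converge to the same point | $\varepsilon<\sqrt{2/n}$, $n\ge3$ | $\varepsilon>\sqrt{2/n}$, $n\ge3$ |
| Every run converges | $\varepsilon<2/\sqrt{n+2}$, $n\ge2$ | $\varepsilon>\sqrt{2/\lfloor n/2\rfloor}$, $n\ge6$ |

In the last case convergence fails from almost every starting point. Thus every run converges in the plane, whatever the condition number, while in dimension $100$ almost every run can oscillate as soon as $\kappa>3/2$. These failures occur within a constant multiple of the window radius from the maximizer. We also show that, without the Lipschitz condition on the gradient, every run can leave the superlevel set when $n\ge3$.

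Two earlier ideas are used. Smith [10] and Li and Muldowney [11] showed that contraction of areas forces convergence in autonomous differential equations. We need a version for discrete steps, and we prove it directly, without the closing lemma used for flows. The examples rest on the extension theorem of Wells [12] and Le Gruyer [13].

Section 2 describes the algorithm. Section 3 proves the convergence theorems, Section 4 constructs the counterexamples, and Section 5 concludes.

## 2. The coordinatewise conditional moment algorithm

### 2.1. The basic idea

The first moment over a ball of fixed radius is a gradient:

$$\int_{|z|\le r}zG(x+z)\,dz=\nabla_x\int_{|z|\le r}\tfrac12(r^2-|z|^2)G(x+z)\,dz .$$

The coordinatewise analogue is the vector $Df$ with components

$$D_if(y)=\frac32\int_{-1}^1t\,f(y+te_i)\,dt .$$

If $\delta_tf$ denotes the vector of central differences $(f(y+te_i)-f(y-te_i))/(2t)$, then

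$$Df=\int_0^13t^2\,\delta_tf\,dt,\qquad \nabla D_if(y)=\frac32\int_{-1}^1t\,\nabla f(y+te_i)\,dt. \tag{1}$$

For quadratic $f$ we have $Df=\nabla f$. In general, each row of the Jacobian $(Df)'$ samples $f$ on a different line. This matrix need not be symmetric or positive semidefinite, even if $f$ is strongly convex.

### 2.2. The algorithm

For $0<m\le M$, let $\mathcal G(m,M)$ consist of the $m$-strongly concave functions $G:\mathbb R^n\to\mathbb R$ that have $M$-Lipschitz gradient and maximum $G^*>0$. We place the maximizer at the origin. Fix $0<g_0<G^*$ and put $\Omega=\{G\ge g_0\}$.

The radius $r=r_i(x)$ is determined by

$$\int_{x+rW_i}G^+=\alpha. \tag{2}$$

We allow two choices. Either every $W_i$ is the segment $[-e_i,e_i]$, and we put $d=1$, or every $W_i$ is the cube $[-1,1]^n$, and we put $d=n$. The integral is $d$-dimensional. The second choice is Eq. (6) of [1] with equal half-widths. All our results hold for both.

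The $i$th update replaces $x_i$ by its conditional mean with the other coordinates fixed:

$$T_i(x)=x+\tau_i(x)e_i,\qquad \tau_i(x)=\frac{\int_{-r}^{r}t\,G^+(x+te_i)\,dt}{\int_{-r}^{r}G^+(x+te_i)\,dt}.$$

A *sweep* is the map $S=T_n\circ\dots\circ T_1$, and a *run* is a sequence $x^{k+1}=S(x^k)$ with $x^0\in\Omega$. As in Theorems 3.2–3.5 of [1], the mass $\alpha$ is constant. We do not analyse the adjustments of the mass and of the individual half-widths in Steps 1–6 of [1].

It is convenient to write

$$\alpha=(2\rho)^dG^*,\qquad \mu=\frac{M+m}2,\qquad h=\frac{\mu\rho^2}{3G^*}.$$

Thus $\rho$ is approximately the window radius at the maximizer. Define the rescaled objective $f$ by

$$G(\rho y)=G^*-\mu\rho^2f(y),\qquad f(y)=\tfrac12|y|^2+w(y). \tag{3}$$

Then $w(0)=0$ and $\nabla w(0)=0$. The curvature conditions on $G$ say exactly that $\nabla w$ is $\varepsilon$-Lipschitz. By (1), the Jacobian $(Df)'=I+(Dw)'$ is Lipschitz with constant $\frac32\sqrt n$.

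Finally, let $\mathcal B$ be the closed ball about the origin of radius $R_0=2\sqrt n/(1-\varepsilon)$.

## 3. Theoretical properties of the method

### 3.1. Behaviour near the maximizer

We first show that every run reaches $\rho\mathcal B$, where a sweep is close to a small step along $-Df$.

**Lemma 3.1.** *There are $\bar\alpha,C>0$, depending only on $n,m,M,g_0,G^*$, such that the following hold for $G\in\mathcal G(m,M)$ and $0<\alpha\le\bar\alpha$.*

1. *The map $S$ is $C^1$ near $\Omega$, has invertible Jacobian there, and maps $\Omega$ into itself.*
2. *The rescaled sweep $\hat S(y)=S(\rho y)/\rho$ has the form $y+h\Phi(y)$, where*
$$|\Phi+Df|+\|\Phi'+(Df)'\|\le Ch\quad\text{on }\mathcal B. \tag{4}$$
3. *The map $\hat S$ sends $\mathcal B$ into its interior, and every run enters $\rho\mathcal B$.*

**Proof.** We work on the bounded set $\{G>g_0/2\}$, with $r$ of order $\rho$. Put $\ell=|x|+\rho$. On the windows, $G$ is positive and $\nabla G=O(\ell)$.

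Let $\overline G(x,r)$ be the mean of $G$ over $x+rW_i$. By the symmetry of $W_i$,

$$\overline G=G(x)+O(r^2),\qquad \partial_r\overline G=O(r),\qquad \nabla_x\overline G=O(\ell).$$

Equation (2) reads $r^d\overline G=\rho^dG^*$. Monotonicity of the mass and the implicit function theorem give a unique solution, of class $C^1$, with

$$r_i=\rho\,(G^*/G(x))^{1/d}(1+O(\rho^2)),\qquad \nabla r_i=O(\rho\ell).$$

We have $\tau_i=I_1/I_0$ at $r=r_i$, where

$$I_1(x,r)=r\int_{-1}^1tG(x+rte_i)\,dt,\qquad I_0(x,r)=\int_{-1}^1G(x+rte_i)\,dt.$$

These integrals satisfy

$$I_1=\tfrac23r^2(\partial_iG(x)+O(r)),\qquad \partial_rI_1=O(r\ell),\qquad \nabla_xI_1=O(r^2),$$

$$I_0=2G(x)+O(r^2),\qquad \partial_rI_0=O(r),\qquad \nabla_xI_0=O(\ell).$$

Moreover, $\nabla_xI_1$ is Lipschitz in $r$ with constant $O(\rho)$. The chain rule gives

$$\nabla\tau_i=\nabla_xI_1/I_0+O(\rho^2\ell^2)=O(\rho^2). \tag{5}$$

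Each update moves the point by $O(\rho^2)$. Hence, near $\Omega$, we have $S'=I+O(\rho^2)$ and

$$S(x)=x+\gamma(\nabla G(x)+\xi),\qquad \gamma=\frac{\rho^2(G^*/G(x))^{2/d}}{3G(x)},\qquad \xi=O(\rho).$$

When $M\gamma\le1$, this implies $G(Sx)\ge G(x)+\frac\gamma2(|\nabla G(x)|^2-|\xi|^2)$. Since $|\nabla G|^2\ge2m(G^*-G)$, there is $c>0$ with

$$G^*-G(Sx)\le(1-c\rho^2)(G^*-G(x))+O(\rho^4).$$

This proves part 1. It also shows that every run eventually satisfies $|x^k|\le R\rho$, for a constant $R\ge R_0$.

For $|x|\le(R+1)\rho$ we have $\ell=O(\rho)$, $r_i=\rho+O(\rho^3)$ and $I_0=2G^*+O(\rho^2)$. Using (5), we obtain

$$\tau_i(x)=\frac{I_1(x,\rho)}{2G^*}+O(\rho^5),\qquad \nabla\tau_i(x)=\frac{\nabla_xI_1(x,\rho)}{2G^*}+O(\rho^4).$$

By (3), $I_1(\rho y,\rho)/(2G^*)=-\rho hD_if(y)$. The rescaled update is therefore $y-hD_if(y)e_i+O(h^2)$ in the $C^1$ norm. Both $Df$ and $(Df)'$ are uniformly Lipschitz, so composing the $n$ updates gives (4) on the whole ball $|y|\le R$.

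Finally, $|D_iw-\partial_iw|\le1$, so $\langle y,Df(y)\rangle\ge(1-\varepsilon)|y|^2-\sqrt n\,|y|$. For $|y|\le R$ and small $h$, it follows that

$$|\hat Sy|^2\le\bigl(1-(1-\varepsilon)h\bigr)|y|^2+\tfrac12(1-\varepsilon)hR_0^2 .$$

This proves part 3. □

### 3.2. Convergence to a common limit

Each row of $(Dw)'$ has length at most $\varepsilon$, so its operator norm is at most $\varepsilon\sqrt n$. The next lemma gains a factor $\sqrt2$ by comparing points on different coordinate lines.

**Lemma 3.2.** *Let $\nabla w$ be $\varepsilon$-Lipschitz, and let $B$ be the Jacobian of $\delta_tw$ or of $Dw$ at any point.*

1. *If $n\ge3$, then $\|B\|\le\varepsilon\sqrt{n/2}$.*
2. *If $n\ge2$ and $u,v$ are orthonormal, then $|Bu|+|Bv|\le\varepsilon\sqrt{n+2}$.*

**Proof.** By (1) and convexity it suffices to treat $\delta_tw$. We may take $\varepsilon=1$.

For a 1-Lipschitz map $\psi$ into a Euclidean space, put

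$$a_i=\frac{\psi(y+te_i)-\psi(y-te_i)}{2t}.$$

For $i\ne j$,

$$2t(a_i+a_j)=[\psi(y+te_i)-\psi(y-te_j)]+[\psi(y+te_j)-\psi(y-te_i)].$$

Each bracket has length at most $\sqrt2\,t$. The same argument applies with $-e_j$ in place of $e_j$. Hence

$$|a_i|\le1,\qquad |a_i\pm a_j|\le\sqrt2. \tag{6}$$

For part 1, take $\psi=\partial_uw$ with $|u|=1$, so that $a_i=(Bu)_i$. Let $s=\max_i|a_i|$. If $s\le1/\sqrt2$, the claim is clear. Otherwise (6) gives

$$\sum_ia_i^2\le s^2+(n-1)(\sqrt2-s)^2.$$

The right side is convex in $s$. It equals $n/2$ at $s=1/\sqrt2$, and is at most $1+(n-1)/4\le n/2$ at $s=1$.

For part 2, take $\psi=(\partial_uw,\partial_vw)$. Then $\sum_i|a_i|^2=|Bu|^2+|Bv|^2$, so it suffices to prove $\sum_i|a_i|^2\le n/2+1$. Call $a_i$ *long* if $|a_i|>1/\sqrt2$. The bound is clear if at most two vectors are long.

Otherwise, order the lines spanned by the long vectors cyclically, with multiplicity. The angles between consecutive lines sum to $\pi$. If consecutive vectors $a,b$ have angle $\theta\le\pi/2$, a suitable choice of signs and projection on the bisector give $(|a|+|b|)\cos(\theta/2)\le\sqrt2$. By convexity of the secant,

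$$|a|+|b|\le\sqrt2+(2-\sqrt2)\,\frac{2\theta}{\pi}.$$

This also holds for $\theta>\pi/2$, because $|a|+|b|\le2$. Summation gives $\sum_{\rm long}(|a_i|-1/\sqrt2)\le2-\sqrt2$. Therefore

$$\sum_{\rm long}\bigl(|a_i|^2-\tfrac12\bigr)\le(2-\sqrt2)(1+1/\sqrt2)=1.\qquad\square$$

**Theorem 3.1.** *Let $n\ge3$ and*

$$\frac Mm<\kappa_n:=\frac{\sqrt n+\sqrt2}{\sqrt n-\sqrt2}.$$

*There is $\bar\alpha>0$, depending only on $n,m,M,g_0,G^*$, such that for $G\in\mathcal G(m,M)$ and $0<\alpha\le\bar\alpha$, all runs converge R-linearly to the same point. This point is within $R_0\rho$ of the maximizer.*

**Proof.** The hypothesis says that $\varepsilon\sqrt{n/2}<1$. By Lemmas 3.1 and 3.2,

$$\|\hat S'\|\le1-h\bigl(1-\varepsilon\sqrt{n/2}\bigr)+Ch^2<1$$

on $\mathcal B$ for small $h$. Thus $\hat S$ is a contraction of $\mathcal B$, and every run enters $\rho\mathcal B$. □

### 3.3. Convergence of every run

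Beyond $\kappa_n$ a sweep may expand lengths but still contract areas. The next lemma shows that this suffices for convergence when the steps are small.

We first record an elementary estimate. Let $y^{l+1}=y^l+h\Phi(y^l)$, where $\Phi$ is $L$-Lipschitz, and put $\Delta_l=y^{l+1}-y^l$. Then $|\Delta_{l+1}-\Delta_l|\le Lh|\Delta_l|$. Since $e^{1/4}-1<1/2$,

$$|\Delta_l-\Delta_i|\le\tfrac12|\Delta_i|\qquad\text{for }0\le l-i\le\frac1{4Lh}. \tag{7}$$

**Lemma 3.3.** *Let $\Phi$ be $C^1$ on a closed ball $\mathcal B$. Suppose that $\|\Phi'\|\le L$ and*

$$\langle u,\Phi'u\rangle+\langle v,\Phi'v\rangle\le-c<0$$

*on $\mathcal B$ for all orthonormal $u,v$. There are $h_0,K>0$, depending only on $L,c$, with the following property. If $0<h\le h_0$ and $\hat S=I+h\Phi$ maps $\mathcal B$ into itself, then every orbit satisfies*

$$|y^i-y^j|\le K|y^i-y^k|\qquad(i\le j\le k). \tag{8}$$

*In particular, every orbit converges.*

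**Proof.** Constants in this proof depend only on $L$ and $c$. We assume $Lh\le1$.

For a closed Lipschitz curve $\Gamma$ in $\mathcal B$, let $A(\Gamma)$ be the infimum of the areas of Lipschitz 2-chains in $\mathcal B$ with boundary $\Gamma$. For orthonormal $u,v$,

$$|\hat S'u\wedge\hat S'v|\le\tfrac12\bigl(|\hat S'u|^2+|\hat S'v|^2\bigr)\le1-ch+L^2h^2.$$

Hence $A(\hat S\Gamma)\le(1-ch/2)A(\Gamma)$ for small $h$.

*Step 1: the area spanned by a piece of an orbit.* For $i<k$, let $\Gamma$ be the closed polygon $y^i,y^{i+1},\dots,y^k,y^i$. Put

$$g=|y^i-y^k|,\qquad \varphi=|\Phi(y^i)|,\qquad \sigma=\sum_{l=i}^{k-1}|\Delta_l|^2.$$

The image of a segment $[a,b]$ and the segment $[\hat Sa,\hat Sb]$, both parametrized on $[0,1]$, stay within $Lh|a-b|/2$ of each other. Their speeds are at most $2|a-b|$. The ruled surface between them therefore has area at most $Lh|a-b|^2$.

The polygon with vertices $y^{i+1},\dots,y^{k+1}$ differs from $\Gamma$ by the quadrilateral $y^i,y^{i+1},y^{k+1},y^k$. This quadrilateral bounds a ruled surface of area at most $2hg(\varphi+Lg)$. Consequently

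$$A(\Gamma)\le(1-ch/2)A(\Gamma)+Lh(\sigma+g^2)+2hg(\varphi+Lg),$$

and so $A(\Gamma)\le C(\sigma+g^2+g\varphi)$.

On the other hand, $\Phi(y^l)=\Delta_l/h$. Integration along the edges and Stokes' theorem give

$$\sigma/h-L\sigma-g(\varphi+Lg)\le\oint_\Gamma\langle\Phi,dy\rangle\le2LA(\Gamma).$$

For small $h$, the last two estimates imply $\sigma/h\le C(g^2+g\varphi)$.

If $k-i>1/(4Lh)$, then (7) gives $\sigma/h\ge\varphi^2/(16L)$. It follows that $\varphi\le Cg$. We have proved

$$\sigma\le C_1hg^2,\qquad A(\Gamma)\le C_1g^2\qquad\text{if }k-i>\frac1{4Lh}. \tag{9}$$

Choose $h_0$ so that also $C_1h_0\le1/400$, and put $K=20C_1+4$.

*Step 2: proof of (8).* Suppose that (8) fails for some $i_0\le j\le k_0$. Among the failing pairs with $i_0\le i\le j\le k\le k_0$, choose one for which $g=|y^i-y^k|$ is least.

If $k-i\le1/(4Lh)$, then (7) gives $|y^i-y^j|\le3g$, which is impossible. So (9) applies, and $|\Delta_l|\le g/20$ for $i\le l<k$. In particular $g>0$, since $y^i\ne y^j$.

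Consider the shell

$$Z=\{y:Kg/2\le|y-y^j|\le(K-1)g\}.$$

Both the arc from $y^i$ to $y^j$ and the arc from $y^j$ to $y^k$ cross $Z$. Call their intersections with it $Z_1$ and $Z_2$, and let $\zeta=\operatorname{dist}(Z_1,Z_2)$. The closing edge of $\Gamma$ lies beyond the outer sphere of $Z$.

Let $p(y)=\min\{\zeta,\operatorname{dist}(y,Z_1)\}$. Let $q(y)$ be $|y-y^j|$ truncated to the interval $[Kg/2,(K-1)g]$. Both functions are 1-Lipschitz, so Stokes' theorem, applied to smooth approximations, gives $|\oint_\Gamma p\,dq|\le A(\Gamma)$. Now $q$ is locally constant outside $Z$, while $p=0$ on $Z_1$ and $p=\zeta$ on $Z_2$. Therefore

$$\zeta\,(K/2-1)g=\oint_\Gamma p\,dq\le C_1g^2,$$

and $\zeta\le g/10$.

Take a closest pair of points of $Z_1$ and $Z_2$, and move each to an endpoint of its edge. This gives indices $i\le i'\le j\le k'\le k$ with

$$|y^{i'}-y^{k'}|\le g/5,\qquad |y^{i'}-y^j|\ge Kg/2-g/20>Kg/5.$$

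The pair $(i',k')$ fails (8), contrary to the minimality of $g$. This proves (8).

Every orbit has a convergent subsequence. Applying (8) between consecutive terms of that subsequence shows that the whole orbit converges. □

**Theorem 3.2.** *Let $n\ge2$ and $\varepsilon<2/\sqrt{n+2}$. There is $\bar\alpha>0$, depending only on $n,m,M,g_0,G^*$, such that every run converges whenever $G\in\mathcal G(m,M)$ and $0<\alpha\le\bar\alpha$. For $n=2$ this covers every condition number.*

**Proof.** By (4) and Lemma 3.2, for small $h$ the hypotheses of Lemma 3.3 hold with

$$L=2+\sqrt{n+2},\qquad c=1-\tfrac12\varepsilon\sqrt{n+2}.$$

Every run enters $\rho\mathcal B$, and therefore converges. □

## 4. Counterexamples

In Sections 4.1 and 4.2 we take $G=1-\mu F$, where $F$ is even, $F(0)=0$, and $F-\frac12|\cdot|^2$ has $\varepsilon$-Lipschitz gradient. Then $G\in\mathcal G(m,M)$ and $G^*=1$. The sweep $S$ is odd, so it fixes the origin. The rescaled objective is $f(y)=F(\rho y)/\rho^2$.

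We use two known results.

**Extension theorem** [12,13]. Let $X\subset\mathbb R^k$, $q:X\to\mathbb R$, $V:X\to\mathbb R^k$ and $\beta>0$. Suppose that for all $x,y\in X$,

$$q(y)-q(x)-\tfrac12\langle V(x)+V(y),y-x\rangle\le\frac\beta4|x-y|^2-\frac1{4\beta}|V(x)-V(y)|^2. \tag{10}$$

Then $q$ extends to a $C^1$ function on $\mathbb R^k$ whose gradient is $\beta$-Lipschitz and equals $V$ on $X$.

**Unstable fixed points** [14]. Let a $C^1$ map have everywhere invertible Jacobian. If its Jacobian at a fixed point has an eigenvalue of modulus greater than one, then the points whose orbits converge to that fixed point form a Lebesgue null set.

### 4.1. Loss of a common limit

The first bound in Lemma 3.2 is attained in every dimension $k\ge3$.

**Lemma 4.1.** *For $k\ge3$ there is an even function $w_k$ on $\mathbb R^k$, with $w_k(0)=0$ and $\sqrt{2/k}$-Lipschitz gradient, such that*

$$\nabla w_k(te_i)=-\frac tk\mathbf 1\qquad(t\in\mathbb R,\ 1\le i\le k),$$

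*where $\mathbf 1=(1,\dots,1)^T$. These properties are preserved by the rescaling $w_k(\rho\,\cdot)/\rho^2$. They imply*

$$(\delta_tw_k)'(0)=(Dw_k)'(0)=-\frac1k\mathbf 1\mathbf 1^T,\qquad |Dw_k(y)|\le|y|. \tag{11}$$

**Proof.** Let $X$ be the union of the coordinate axes. Take $q(y)=-\langle\mathbf 1,y\rangle^2/(2k)$ and $V=\nabla q$. The left side of (10) vanishes because $q$ is quadratic. For $x,y\in X$, the vector $x-y$ has at most two nonzero coordinates, so

$$|V(x)-V(y)|=\frac{|\langle\mathbf 1,x-y\rangle|}{\sqrt k}\le\sqrt{2/k}\,|x-y|.$$

Thus (10) holds with $\beta=\sqrt{2/k}$. Let $w_k$ be the even part of the extension. Invariance of the stated properties under rescaling is immediate.

The Jacobians in (11) follow from the gradients on the axes and (1). By Lemma 3.2, $Dw_k$ is 1-Lipschitz, and it vanishes at the origin by evenness. □

**Theorem 4.1.** *Let $n\ge3$ and $M/m>\kappa_n$. There is $G\in\mathcal G(m,M)$ with $G^*=1$ such that, for every $g_0\in(0,1)$ and all sufficiently small $\alpha$, the sweep has at least three fixed points in $\Omega$. The maximizer is one of them, but it attracts only a null set of starting points.*

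**Proof.** Put $\lambda=\varepsilon\sqrt{n/2}>1$ and $F=\frac12|\cdot|^2+\lambda w_n$. By (4) and (11),

$$-\Phi'(0)=I-\frac\lambda n\mathbf 1\mathbf 1^T+O(h).$$

For small $h$, this matrix has negative determinant and an eigenvalue near $1-\lambda<0$. Hence $\hat S'(0)$ has an eigenvalue of modulus greater than one, and the origin attracts only a null set.

The map $I-\hat S$ has degree $1$ on $\mathcal B$, because $\hat S$ sends $\mathcal B$ into its interior. Its local degree at the origin is $-1$. There is therefore a fixed point $y\ne0$, and $-y$ is fixed as well. □

The same constant answers a question about finite differences. Recall that a map $V$ is *monotone* if $\langle V(x)-V(y),x-y\rangle\ge0$ for all $x,y$.

**Corollary 4.1.** *Let $n\ge3$ and $t>0$. The central-difference gradient $\delta_tf$ is monotone for every $m$-strongly convex $f$ on $\mathbb R^n$ with $M$-Lipschitz gradient if and only if $M/m\le\kappa_n$.*

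**Proof.** Write $f/\mu=\frac12|\cdot|^2+w$. If $\lambda=\varepsilon\sqrt{n/2}\le1$, then $\delta_tw$ is 1-Lipschitz by Lemma 3.2, so $I+\delta_tw$ is monotone. If $\lambda>1$, take $w=\lambda w_n$. By (11), the Jacobian of $\delta_tf$ at the origin has a negative eigenvalue. □

### 4.2. Failure of convergence from almost every starting point

We place the functions of Lemma 4.1 on two blocks of coordinates. This produces a plane on which the Jacobian of $Df$ at the origin vanishes. We then make the iterates spiral outwards in this plane, without creating any new fixed point. The first lemma supplies the rotation.

**Lemma 4.2.** *For every $n\times n$ matrix $N$, symmetric or not, there is an even $C^1$ function $q_N$, homogeneous of degree two, whose gradient is $C_n\|N\|$-Lipschitz and which satisfies*

$$|Dq_N(y)-Ny|\le C_n\|N\|\,|y|^4.$$

*Here $C_n$ depends only on $n$.*

**Proof.** The quadratic $q_i(y)=y_i(Ny)_i-\frac12N_{ii}y_i^2$ satisfies $D_iq_i=(Ny)_i$. Fix a smooth function $\chi$ equal to $0$ on $[0,1/2]$ and to $1$ on $[3/4,1]$. Put

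$$q_N(y)=\sum_i\chi(y_i^2/|y|^2)\,q_i(y),\qquad q_N(0)=0.$$

This function is smooth away from the origin and homogeneous of degree two, which gives the Lipschitz bound.

If $|t|\ge3|y|$, then $q_N(y+te_i)=q_i(y+te_i)$. For the remaining $t$, the difference is $O(\|N\||y|^2)$. Multiplying by $t$ and integrating proves the estimate. □

The second lemma supplies an inward pull that does not change the Jacobian at the origin.

**Lemma 4.3.** *Let $U(y)=|y|^2-\sum_jy_j^4/|y|^2$ and $U(0)=0$. Then $\nabla U$ is Lipschitz, $(DU)'(0)=0$, and for $y\ne0$,*

$$\langle y,DU(y)\rangle\ge\frac{2\sum_iy_i^2(|y|^2-y_i^2)^2}{|y|(1+|y|)^3}.$$

**Proof.** The first claim again follows from homogeneity. Since $U\ge0$ vanishes on the axes, so does $\nabla U$. Hence $(DU)'(0)=0$ by (1).

Fix $i$, and put $s=|y|^2-y_i^2$ and $b=s^2+\sum_{j\ne i}y_j^4$. If $s=0$, then $D_iU(y)=0$. Otherwise $U(y+te_i)=2s-b/|y+te_i|^2$, and therefore

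$$y_iD_iU(y)=\int_0^1\frac{6b\,y_i^2t^2\,dt}{|y+te_i|^2|y-te_i|^2}\ge\int_0^1\frac{6s^2y_i^2t^2\,dt}{(|y|+t)^4}=\frac{2s^2y_i^2}{|y|(1+|y|)^3}.$$

Summing over $i$ completes the proof. □

**Theorem 4.2.** *Let $n\ge6$ and $\varepsilon>\sqrt{2/\lfloor n/2\rfloor}$. There are $G\in\mathcal G(m,M)$ with $G^*=1$ and a constant $c_1=c_1(n,\varepsilon)>0$ with the following property. For every $g_0\in(0,1)$ and all sufficiently small $\alpha$, the run from almost every $x^0\in\Omega$ fails to converge, and its set of limit points has diameter at least $c_1\rho$.*

**Proof.** Split $y=(y',y'')$ into blocks of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $E$ be the plane spanned by the indicator vectors of the two blocks. Let $P$ be the orthogonal projection onto $E$, and put $P^\perp=I-P$. Let $J$ rotate $E$ through a right angle and vanish on $E^\perp$. Define

$$F(y)=\tfrac12|y|^2+w_{n_1}(y')+w_{n_2}(y'')+\eta\bigl(U(y)+\tfrac12|P^\perp y|^2\bigr)+q_N(y),\qquad N=\omega J-\nu P.$$

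We choose $\eta,\omega,\nu$ in this order, depending only on $n$ and $\varepsilon$, with $0<2\nu\le\omega\le\eta\le1$.

The gradient of $F-\frac12|\cdot|^2$ has Lipschitz constant at most $\sqrt{2/n_1}+O(\eta)$. Fix $\eta$ so that this is at most $\varepsilon$. Passing from $F$ to $f$ only rescales $w_{n_1}$ and $w_{n_2}$, so (11) remains valid. All the following bounds on $Df$ are therefore uniform in $\rho$.

*Step 1: the origin is the only fixed point.* The numerator in Lemma 4.3 vanishes only on the axes, and no axis lies in $E$. By homogeneity and compactness of the unit sphere, there is $c_0>0$ such that

$$\langle y,DU(y)\rangle+|P^\perp y|^2\ge c_0|y|^5\qquad(y\in\mathcal B).$$

By (11), the first three terms of $F$ together make a non-negative contribution to $\langle y,Df(y)\rangle$. Also $\langle y,Ny\rangle\ge-\nu|y|^2$ and $\|N\|\le2\omega$. Fix $\omega$ so that $2C_n\omega\le\eta c_0/2$. Lemma 4.2 then gives

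$$\langle y,Df(y)\rangle\ge\tfrac12\eta c_0|y|^5-\nu|y|^2\qquad(y\in\mathcal B). \tag{12}$$

The Jacobian of $Df$ at the origin is

$$H=(1+\eta)P^\perp+\omega J-\nu P,$$

so $|Hy|\ge\omega|y|$. The Lipschitz bound on $(Df)'$ gives

$$|Df(y)-Hy|\le\sqrt n\,|y|^2. \tag{13}$$

Put $a=\omega/(2\sqrt n)$ and fix $\nu\le\eta c_0a^3/4$. Using (13) for $|y|\le a$ and (12) for $|y|\ge a$, we obtain $|Df(y)|\ge\nu|y|$ throughout $\mathcal B$.

Since $\Phi(0)=Df(0)=0$, estimate (4) gives $|\Phi(y)+Df(y)|\le Ch|y|$. Thus, for small $h$,

$$|\Phi(y)|\ge\tfrac12\nu|y|\qquad(y\in\mathcal B). \tag{14}$$

By Lemma 3.1, the origin is the only fixed point of $S$ in $\Omega$.

*Step 2: almost no run converges.* The matrix $-H$ has eigenvalues $\nu\pm i\omega$. For small $h$, the matrix $\Phi'(0)=-H+O(h)$ therefore has an eigenvalue with positive real part. So $\hat S'(0)$ has an eigenvalue of modulus greater than one, and the origin attracts only a null set. A convergent run must converge to a fixed point, so every other run fails to converge.

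*Step 3: the size of the oscillation.* Let $Q(y)=|Py|^2-|P^\perp y|^2$ and $b=\nu/(4\sqrt n)$. We have $\langle(P-P^\perp)y,-Hy\rangle\ge\nu|y|^2$. By (13), for $|y|\le b$ and small $h$,

$$Q(\hat Sy)-Q(y)\ge2h\bigl(\nu-\sqrt n\,|y|-O(h)\bigr)|y|^2\ge h\nu|y|^2.$$

Since $Q$ is bounded on $\mathcal B$, an orbit that eventually stays in $|y|\le b$ converges to the origin. A non-convergent orbit thus has $|y^k|>b$ infinitely often.

Take $L=2+\sqrt{n+2}$. At each such $k$, estimates (7) and (14) show that the next $\lfloor1/(4Lh)\rfloor+1$ sweeps move the point by at least $\nu b/(16L)$. We may take this number as $c_1$. □

**Remark.** For each fixed small $\alpha$, the functions in Theorems 4.1 and 4.2 can be taken $C^\infty$. Convolve $F$ with a narrow even mollifier and subtract a constant. This preserves evenness and the curvature bounds, and changes $Df$ by at most $h$ in $C^1(\mathcal B)$. The change is absorbed in (4).

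However, no single $C^2$ function can serve for all small $\alpha$. For such a function, $(Df)'$ tends uniformly on $\mathcal B$ to the positive definite matrix $-\nabla^2G(0)/\mu$, so $\hat S$ is eventually a contraction. For $C^2$ functions, the thresholds therefore decide whether a safe bound on the mass can be chosen from $n,m,M,g_0,G^*$ alone.

### 4.3. A function without a Lipschitz gradient

In the preceding examples every run still comes within $O(\rho)$ of the maximizer. Strong concavity alone does not guarantee even this.

**Theorem 4.3.** *Let $n\ge3$, write $\bar x=\max_jx_j$, and put*

$$G(x)=1-\sum_j(\bar x-x_j)-\tfrac14|\bar x|-\tfrac1{256}|x|^2.$$

*This function is strongly concave and has its maximum $1$ at the origin. For every $g_0\in(0,1)$ and all sufficiently small $\alpha$, every run leaves $\Omega$, including the run that starts at the maximizer.*

**Proof.** The function $ns+|s|/4$ is convex and increasing, so $G$ is strongly concave. Clearly $G\le1=G(0)$. For small $\alpha$, all windows used in a sweep from $\Omega$ lie in $\{G\ge g_0/2\}$, and their radii satisfy $\rho\le r\le C\rho$.

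On $\{G>0\}$ we have $|x|<16$. The slope of $G$ along the $i$th line through $x$ is therefore at most $9/8$. Where the $i$th coordinate exceeds $\bar x$, the slope is at most $-13/8$. With $s=\bar x-x_i$, it follows that

$$G(x+te_i)-G(x-te_i)\le-\tfrac12t+\tfrac{11}4s\qquad(0\le t\le r).$$

The denominator of $\tau_i$ lies between $g_0r$ and $2r$. Hence, for small $\rho$,

$$\tau_i(x)\le-\frac{r^2}{12}+\frac{11rs}{8g_0}\le s-\frac{\rho^2}{12}.$$

Each updated coordinate is thus at most $\bar x-\rho^2/12$, so each sweep from $\Omega$ lowers $\bar x$ by at least $\rho^2/12$. Since $\Omega$ is bounded, the run cannot remain in it. □

## 5. Conclusion

For strongly concave functions with Lipschitz gradient and a small constant mass, the coordinatewise conditional moment algorithm always approaches the maximizer to the scale of its window. Whether it then settles depends on the condition number. For $n\ge3$, the threshold for a common limit is exactly $(\sqrt n+\sqrt2)/(\sqrt n-\sqrt2)$. The threshold for convergence of every run is $1+4/\sqrt n+O(1/n)$, and beyond it convergence can fail from almost every starting point. Consequently, no bound $\kappa>1$ guarantees convergence of this form of the algorithm in all dimensions.

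We have not determined the behaviour at $\kappa=\kappa_n$, the exact second threshold for a fixed $n\ge3$, or the effect of changing the mass during a run.
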